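# A computational threshold for linear assignment interdiction with random profits

Claude

*Autonomous unpublished manuscript*

**Abstract** In linear assignment interdiction a leader pays to delete vertices of a complete $n\times n$ bipartite graph. A follower then chooses a matching of maximum profit, and the leader is charged for it at her own edge costs. The problem is strongly *NP*-hard. We study the optimistic case with profits that are independent and uniform on $\{0,\dots,K\}$. An adversary who sees the profits chooses all of the leader's costs, with deletion costs in $[1,R]$. For $2\le K\le n^{1-\varepsilon}$ we locate the boundary of tractability up to a factor that depends only on $\varepsilon$. If $KR$ is below a small multiple of $n/\ln n$, a simple greedy algorithm is optimal with high probability. If $KR$ is above a large multiple, no polynomial-time algorithm solves the problem, assuming the randomized Exponential Time Hypothesis. For unrestricted costs we give an algorithm that is exact with high probability and runs in time $\exp(O(K\ln^2 n))$. Under the same hypothesis, this exponent has the best possible order when $K\ge2$ is a constant or a small power of $n$.

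**Keywords** Bilevel programming · Assignment interdiction · Greedy algorithm · Semi-random models

## 1 Introduction

In a bilevel problem a *leader* commits to a decision and a *follower* replies by solving an optimization problem of his own (Colson et al. 2007). Interdiction problems are the case in which the leader acts by removing resources. Most of them are hard in the worst case, so they are often attacked with heuristics and tested on random data. It is natural to ask when such data admit a fast exact method.

We consider this question for the *Linear Assignment Interdiction Problem* (**LAIP**) of Stozhkov et al. (2016). Let $V$ and $U$ be sets of $n$ *rows* and $n$ *columns*. Deleting row $i$ costs $a_i$ and deleting column $j$ costs $b_j$. Edge $(i,j)$ has cost $c_{ij}$ for the leader and profit $d_{ij}$ for the follower. A *solution* is a triple $(S,T,M)$, where $S\subseteq V$ and $T\subseteq U$ are the retained vertices and $M$ is a matching of maximum profit in $S\times T$. Writing $a(X)=\sum_{i\in X}a_i$, and similarly for other vectors, the problem is

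$$\textbf{LAIP:}\qquad \min\ \{\,a(V\setminus S)+b(U\setminus T)+c(M)\ :\ (S,T,M)\text{ is a solution}\,\}.$$

We work under the following assumptions.

**A1.** The costs $a,b,c$ are nonnegative rationals. The profits are integers in $\{0,\dots,K\}$, where $K\ge1$.

**A2.** The graph is complete and the follower's ties are resolved in the leader's favor (the *optimistic* case).

**A3.** The profits are independent and uniformly distributed. The costs $a,b,c$ may depend on them arbitrarily.

Assumption **A2** is built into the formulation above, and Stozhkov et al. (2016) also make it for their algorithms. Those authors prove strong *NP*-hardness, give a mixed integer program, and show that a greedy heuristic is exact when $c\equiv d\equiv1$. In their experiments, random instances with a small range of values were easier for the exact solver. Our results quantify the role of this range.

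Let $K=K(n)$ and $R=R(n)$ be positive integers computable in time polynomial in $n$. Conditions on them are required for all large $n$. Denote by $\mathcal L(K,R)$ the model **A1**–**A3** with all deletion costs in $[1,R]$.

An algorithm *solves* $\mathcal L(K,R)$ if, for all large $n$ and with probability at least $9/10$ over $d$, it returns an optimal solution for every admissible $a,b,c$. A randomized algorithm may also err with probability $1/10$ on each input. "With high probability" (whp) means with probability tending to one.

The *randomized Exponential Time Hypothesis* (rETH; see Impagliazzo and Paturi 2001) asserts that, for some $\gamma_0>0$, no bounded-error algorithm decides 3-SAT with $\nu$ variables in time $O(e^{\gamma_0\nu})$.

**Theorem 1** *There is an absolute constant $C_0$, and for each $\varepsilon\in(0,1/2]$ a constant $C_1$, with the following properties.*

*(i) If $KR\le n/(C_0\ln n)$, then whp the greedy Algorithm 1 of Sect. 4 is optimal for all admissible costs in $\mathcal L(K,R)$ simultaneously.*

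*(ii) If $2\le K\le n^{1-\varepsilon}$ and $KR\ge C_1n/\ln n$, then no polynomial-time algorithm solves $\mathcal L(K,R)$ unless rETH fails. If also $K\ge n^{\varepsilon}$, none does unless $NP\subseteq BPP$.*

*(iii) If $K\ge n^{1-\varepsilon}$ and $R\ge n^{2\varepsilon}$, then no polynomial-time algorithm solves $\mathcal L(K,R)$ unless $NP\subseteq BPP$.*

Thus, for $2\le K\le n^{1-\varepsilon}$ and under rETH, no polynomial-time method tolerates a spread $R$ more than a constant factor above the one that greedy deletion tolerates. The next result describes the running time beyond the threshold. Factors polynomial in the input length are omitted.

**Theorem 2** *(i) Under* **A1**–**A3***, there is an algorithm with running time $\exp(O(K\ln^2n))$ that whp is optimal for all $a,b,c$ simultaneously.*

*(ii) Assume rETH. There are $\eta,\gamma>0$ such that no algorithm solves $\mathcal L(K,R)$ in time $\exp(\gamma K\ln^2n)$ if $2\le K\le n^\eta$, $K(n+1)\le2K(n)$ and $KR\ge40n/\ln n$.*

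The last result covers instances whose deletion costs are also random, and may be zero.

**Theorem 3** *Assume* **A1**–**A3***. Let the deletion costs be uniform on $\{0,\dots,K\}$, independent of each other and of $d$. If $K\le n/(C_0\ln n)$, then whp Algorithm 1 is optimal for every $c$.*

The closest earlier work on related models concerns the worst case. Zenklusen (2010) and Dinitz and Gupta (2013) study zero-sum matching interdiction with a budget. Zhou et al. (2026) characterize submodularity and supermodularity in zero-sum flow interdiction. Gassner and Klinz (2009), Beheshti et al. (2016) and Buchheim et al. (2026) treat bilevel matching problems in which the players control different edges. We know of no earlier probabilistic analysis of **LAIP**.

Several of our tools have precedents. Inputs that are partly random and partly adversarial were studied by Blum and Spencer (1995) and Feige and Kilian (2001). Dual prices of a random assignment problem are known to be nearly constant (Frieze and Sorkin 2007; Hassidim and Romm 2014). We need a version of this fact that holds for all $4^n$ subproblems at once. The exchange argument in Proposition 9 is standard in discrete convexity (Dress and Terhalle 1995; Murota 2003). Proposition 4 builds on the reductions from vertex cover of Gassner and Klinz (2009) and Stozhkov et al. (2016), but our reductions cannot choose the profits.

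Section 2 proves the lower bounds. Section 3 gives the exact algorithm for unrestricted costs. Section 4 describes the greedy algorithm and a deterministic condition for its optimality. Section 5 verifies this condition for random instances, and Sect. 6 lists open questions.

## 2 Computational complexity issues

### 2.1 Preliminaries

We use the classical duality theorem for assignments (Burkard et al. 2009).

**Proposition 1** *Let $M$ be a matching in $S\times T$. Then $(S,T,M)$ is a solution if and only if there are* prices *$u_i,v_j\in\{0,\dots,K\}$ such that*

$$u_i+v_j\ge d_{ij}\qquad\forall\, i\in S,\ j\in T, \tag{1}$$

*equality holds on $M$, and unmatched retained vertices have price zero. Such prices have minimum sum among all nonnegative vectors that satisfy (1).*

Let $X$ be a sum of $N$ independent variables in $[0,1]$, with mean $\mu$. The Chernoff–Hoeffding bounds (Hoeffding 1963) state that, for $\mu'\ge\mu$ and $s>0$,

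$$\Pr(X\le\mu/2)\le e^{-\mu/8},\quad \Pr(X\ge2\mu')\le e^{-\mu'/3},\quad \Pr(|X-\mu|\ge s)\le2e^{-2s^2/N}. \tag{2}$$

We also use the inequality $1-(1-p)^s\ge\frac12\min\{ps,1\}$. In all probabilistic arguments $n$ is sufficiently large.

**Proposition 2** *In a matrix with at most $n$ rows and $n$ columns, mark the entries independently, each with probability at least $p$. Let $t=\lceil3\ln n/p\rceil$. Then whp every $t\times t$ submatrix has a marked entry.*

*Proof* The failure probability is at most $n^{2t}e^{-pt^2}\le n^{-t}$. □

To *forbid* an edge means to give it leader's cost $2nR+1$. This exceeds the cost of deleting every vertex, so no optimal solution uses a forbidden edge.

Our reductions first build an instance on a submatrix of $d$, which may be rectangular. For such an instance, let $z$ be the optimal cost. Let $z_\lambda\ge z$ be the least cost of a solution that admits prices with $u_i\ge K-\lambda$ for every retained row $i$.

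### 2.2 Isolating a submatrix

The following construction is the source of the threshold $n/\ln n$. It uses about $K\ln n$ expensive vertices to make it worthwhile for the leader to delete almost all of the others.

**Proposition 3** *Fix $\varepsilon\in(0,1/2]$ and an integer $\Lambda\ge1$, and put $\delta=\varepsilon/10$. Suppose that*

$$3\Lambda-1\le K\le n^{1-\varepsilon}\qquad\text{and}\qquad KR\ge\frac{2\Lambda n}{\delta\ln n}.$$

*There is a polynomial-time procedure that whp finds an integer $W$ and sets $V_1\subseteq V$, $U_1\subseteq U$ with the following properties.*

*(a) Both sets have size between $n^{1-3\delta}$ and $2n^{1-\delta}$, and no entry of $V_1\times U_1$ has been read.*

*(b) Any leader's costs on $V_1\times U_1$, with deletion costs in $[1,R]$, can be extended in polynomial time to an instance of $\mathcal L(K,R)$ whose optimal cost lies in $[W+z,\,W+z_\Lambda]$.*

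*Statement (b) also holds with rows and columns exchanged in the definition of $z_\Lambda$.*

*Proof* Call an entry *near* if it exceeds $K-\Lambda$. This happens with probability $\theta=\Lambda/(K+1)\le1/3$. Put

$$h=\lceil\delta\ln n/\theta\rceil,\qquad \pi=(1-\theta)^h.$$

Then $\frac23n^{-2\delta}\le\pi\le n^{-\delta}$ and $h=O(n^{1-\varepsilon}\ln n)=o(n\pi)$.

*Choice of vertices.* Read the first $h$ rows and call them *filler rows*. A column *suits* a filler row if its entry in that row equals $K-\Lambda$ and its entries in the other filler rows are smaller. This has probability at least

$$\frac{(1-2\theta)^{h-1}}{K+1}\ge\frac{n^{-4\delta}}{K+1},$$

since $1-2\theta\ge e^{-4\theta}$ for $\theta\le1/3$. Hence whp every filler row has a suitable column. Choose one as its *partner*. The partners are distinct, and we call them *filler columns*. Read these columns too.

Let $V_1$ and $U_1$ consist of the non-filler rows and columns that have no near entry with a filler vertex. Both $|V_1|$ and $|U_1|+h$ are binomial with mean $(1+o(1))n\pi$, so (2) gives (a). Call all other non-filler vertices *outer*, and let $W$ be their number.

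Let each outer vertex divide one unit of *load* equally among the filler vertices with which it has a near entry. The load of a filler row is a sum of independent variables in $[0,1]$, one per column. By symmetry its mean is at most $n/h$. The same holds for a filler column once we condition on the filler rows. By (2), whp every load is at most

$$2n/h\le2n\theta/(\delta\ln n)\le R.$$

*Costs.* Give filler vertices deletion cost $R$ and outer vertices deletion cost 1. Give the edge between each filler row and its partner cost 0. Forbid all other edges outside $V_1\times U_1$.

*Upper bound.* Take a solution that attains $z_\Lambda$, with its prices. Delete the outer vertices and match each filler row to its partner. Price the filler rows at $K-\Lambda$ and the filler columns at 0. Every retained row has price at least $K-\Lambda$, and no retained entry at a filler vertex is near. By Proposition 1 this is a solution, and it costs $W+z_\Lambda$. For the exchanged statement, exchange the two filler prices.

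*Lower bound.* Take an optimal solution and its prices. It uses no forbidden edge. By Proposition 1, its restriction to $V_1\times U_1$ is a solution there, and so costs at least $z$.

A retained filler vertex has price at most $K-\Lambda$. A retained outer vertex is unmatched and has price zero. By (1), it therefore sends all of its load to deleted filler vertices. So the number of retained outer vertices is at most $R$ times the number of deleted filler vertices. The deletions among outer and filler vertices thus cost at least $W$. □

Conditionally on the entries read, the submatrix on $V_1\times U_1$ is uniformly random. After transposing if necessary, we may assume that $|V_1|\le|U_1|$.

### 2.3 Large ranges: reduction from vertex cover

Let $\mathrm{vc}(G)$ be the minimum size of a vertex cover of a simple graph $G$.

**Proposition 4** *Fix $\sigma\in(0,1/4]$, and put $L=2\lceil1/\sigma\rceil+2$ and $\Lambda=4L$. Let the profit matrix be uniformly random with $n_1$ rows and $n_2$ columns, where $n_1\le n_2\le n$. Let $w$ be a positive integer such that $q=w/(K+1)$ satisfies*

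$$qn_1\ge n^\sigma,\qquad q\le n^{-\sigma},\qquad R\ge n^\sigma qn_2. \tag{3}$$

*Given a nonempty graph $G$ with at most $n^{\sigma/6}$ vertices and edges in total, one can whp compute in polynomial time an integer $Z$ and leader's costs, with deletion costs in $\{1,R\}$, such that*

$$Z+2R\,\mathrm{vc}(G)-R<z\le z_{\Lambda w}<Z+2R\,\mathrm{vc}(G)+R.$$

*Proof* Form a digraph $D$ by replacing each edge $xy$ of $G$ with a directed path from $x$ to $y$ and a directed path from $y$ to $x$. Each path has $L$ arcs and new inner nodes. Then $D$ has $m\le n^{\sigma/5}$ nodes, and it is bipartite because $L$ is even. A set of nodes that meets every directed cycle has at least $\mathrm{vc}(G)$ elements: replacing each inner node by an end of its edge gives a vertex cover.

Call an entry *high* if it exceeds $K-w$, *middle* if it lies in $(K-2w,K-w]$, and *near* if it exceeds $K-\Lambda w$. By (3) we have $\Lambda w\le K$, so these events have probabilities $q$, $q$ and $\Lambda q$.

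*Embedding.* We find distinct rows $r_x$ and distinct columns $s_x$, one for each node $x$ of $D$, such that

- $(r_x,s_x)$ is middle for every node $x$;
- $(r_x,s_y)$ is high for every arc $(x,y)$;
- no other entry $(r_x,s_y)$ is near.

Reserve for each node a private block of $n_3=\lfloor n_1/m\rfloor$ rows and $n_3$ columns. Note that $qn_3\ge4n^{\sigma/2}$. For each vertex $x$ of $G$, take any middle entry of its block as $(r_x,s_x)$. Whp all these entries exist.

For the path from $x$ to $y$, start from the set $\{r_x\}$ and process the inner nodes in order. In the block of each inner node, first collect the columns that have a high entry with the current set of rows. Then collect the rows that have a middle entry with a collected column. These rows become the current set.

Each step reads new entries. By (2), a set of size $s\ge1$ produces a set of size at least $\min\{sn^{\sigma/2},n_3/4\}$, except with probability $e^{-qn_3/16}$. After $2(L-1)\ge2/\sigma$ steps we have at least $n_3/4$ rows. One of them has a high entry in column $s_y$, except with probability $e^{-qn_3/4}$. Tracing back from that row embeds the path, and whp this succeeds for all paths.

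If $x\ne y$ and $(x,y)$ is not an arc, the entry $(r_x,s_y)$ has not been read. So the third requirement fails with probability at most $m^2\Lambda q=o(1)$.

Two further events hold whp. By (2), every row has at most $2\Lambda qn_2$ near entries. By Proposition 2, there is no zero submatrix of order $t_0=\lceil6\ln n\rceil$.

*Costs.* Give the vertices $r_x,s_x$ deletion cost $R$. Call the other vertices *cheap* and give them deletion cost 1. Give the edges $(r_x,s_x)$ cost 0 and forbid all other edges. Put $Z=n_1-m$.

*Upper bound.* Delete $r_x$ and $s_x$ for all $x$ in a minimum vertex cover. Delete all $Z$ cheap rows. Delete also the cheap columns that have a near entry in some row $r_x$. There are at most $2m\Lambda qn_2<R$ of these.

The remaining part of $D$ is acyclic. Each of its directed paths contains at most one vertex of $G$, and so has at most $2L-2$ arcs. Let $\ell(x)$ be the length of a longest such path ending at $x$. Match $r_x$ to $s_x$, price the cheap columns at zero, and set

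$$v_{s_x}=2w\ell(x),\qquad u_{r_x}=d_{r_xs_x}-2w\ell(x)\ge K-\Lambda w.$$

For an arc $(x,y)$ we get $u_{r_x}+v_{s_y}\ge d_{r_xs_x}+2w>K$. The other retained entries outside the matching are not near, so the row price alone satisfies (1) for them. This proves the bound on $z_{\Lambda w}$.

*Lower bound.* Take an optimal solution and its prices. Retained cheap vertices have price zero, so all entries between them are zero. One side therefore retains fewer than $t_0$ cheap vertices. Hence more than $Z-t_0>Z-R$ cheap vertices are deleted.

Let $P$, $Q$ and $F$ be the sets of nodes for which only the column, only the row, and both vertices are deleted, respectively. For every node, the prices of its retained vertices sum to at most $K-w$.

Suppose that $(x,y)$ is an arc with $r_x$ and $s_y$ retained. Then $u_{r_x}+v_{s_y}>K-w$, so both prices are positive and both vertices are matched. It follows that an arc starting in $P$ ends in $P\cup F$, and an arc ending in $Q$ starts in $Q\cup F$. Moreover, no directed cycle avoids $P\cup Q\cup F$, as one sees by summing the prices over its nodes and over its arcs.

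Every directed cycle that avoids $F$ thus lies within $P$ or within $Q$. So $F$, together with the smaller color class of $P\cup Q$, meets all directed cycles. Hence $|F|+\frac12(|P|+|Q|)\ge\mathrm{vc}(G)$. The deleted expensive vertices therefore cost

$$R(2|F|+|P|+|Q|)\ge2R\,\mathrm{vc}(G).\qquad\square$$

### 2.4 Small ranges: reduction from 3-SAT

When $K$ is small, near entries are too frequent for this embedding. We instead encode a formula in the deletion costs and recover it by averaging over the columns.

**Proposition 5** *There is an absolute constant $\eta\in(0,0.01]$ with the following property. Let $2\le K\le n^\eta$ and $R\ge n^{0.98}$. Let the profit matrix be uniformly random with $n_1$ rows and $n_2$ columns, where $n^{0.85}\le n_1\le n_2\le2n^{0.95}$. Given a 3-CNF formula with at most $\eta^2K\ln^2n$ variables, one can whp compute in polynomial time a number $Z$ and leader's costs, with deletion costs in $[1,R]$, such that $z_1<Z$ if the formula is satisfiable and $z\ge Z$ otherwise.*

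*Proof* After adding unused variables, split the variables into $k=\lceil\eta K\ln n\rceil$ groups of size $\lceil\eta\ln n\rceil$. Each group has $m\le2n^\eta$ truth assignments. Put

$$\pi=\Big(\frac K{K+1}\Big)^k\ge\frac{n^{-\eta}}2,\qquad Y=(Kkm)^3+1,\qquad \kappa=\lceil5/\pi\rceil.$$

The numbers $K,k,m,1/\pi,Y,\kappa$ are all at most $n^{O(\eta)}$, with absolute implied constants. Hence the estimates below hold when $\eta$ is small enough.

*Candidates.* Fix columns $j_0,\dots,j_k$. Let $J$ be the set of the other columns, and put $N=|J|\ge n_2/2$. A row is *eligible* for group $l$ if its entries in $j_0$ and $j_l$ equal $K-1$ and none of its entries in $j_0,\dots,j_k$ equals $K$. This has probability at least $\pi/(K+1)^2$.

By (2), whp every group has at least $km$ eligible rows. Choose $m$ of them for each group, all distinct, and label them with the truth assignments of that group. Call these rows *candidates*. A *transversal* is a set of candidates with one from each group. No entry in the columns of $J$ has been read so far.

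*Encoding the clauses.* Let $\mathcal F$ be the family of nonempty sets of at most three candidates, from distinct groups, whose labels falsify some clause. Then $|\mathcal F|\le(km)^3$. For a candidate $i$ and a column $j\in J$, define

$$\xi_{ij}=\begin{cases}1&\text{if }d_{ij}<K,\\-K&\text{if }d_{ij}=K,\end{cases}\qquad\quad \psi_j=Y-\sum_{f\in\mathcal F}\ \prod_{i\in f}\xi_{ij}\ \in[1,2Y].$$

The variables $\xi_{ij}$ are independent and have mean zero.

For a transversal $S$, let $J_S$ be the set of columns of $J$ with no entry $K$ in the rows of $S$. Let $\omega(S)$ be the number of members of $\mathcal F$ contained in $S$. Thus $\omega(S)=0$ exactly when $S$ encodes a satisfying assignment.

The expectation of $\mathbf 1[j\in J_S]\prod_{i\in f}\xi_{ij}$ is $\pi$ if $f\subseteq S$. Otherwise it is zero, because a factor with $i\notin S$ is independent of all the other factors. So $\psi(J_S)$ is a sum of $N$ independent terms in $[0,2Y]$, and its mean is $N\pi(Y-\omega(S))$. By (2),

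$$\big|\psi(J_S)-N\pi(Y-\omega(S))\big|\le N\pi/4\qquad\text{for all transversals }S, \tag{4}$$

except with probability $2m^k\exp(-N\pi^2/(32Y^2))=o(1)$.

*Costs.* Put $\alpha=3\kappa Yn_2$. The deletion cost is $\kappa\psi_j$ for $j\in J$, $\alpha$ for a candidate, $km\alpha$ for $j_0$, and 1 for every other vertex. All these costs are at most $n^{0.95+O(\eta)}\le R$. The vertices other than $j_0$ and the candidates cost less than $\alpha$ in total. The edges between $j_l$ and the candidates of group $l$ have cost 0, for $l=1,\dots,k$. All other edges are forbidden.

*Analysis.* Put $Z_0=(km-k)\alpha+\kappa\psi(J)$. Given a transversal $S$, retain $S$, the columns $j_0,\dots,j_k$, and $J_S$. Match each row to the column of its group. Row prices $K-1$ and column prices 0 show that this is a solution. It costs less than $(km-k+1)\alpha$, and it gives

$$z_1\le Z_0+n_1-\kappa\psi(J_S). \tag{5}$$

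An optimal solution must therefore retain $j_0$ and at least $k$ candidates. Column $j_0$ is unmatched, so each retained candidate has price at least $K-1>0$. It is then matched to the column of its group, and its price is exactly $K-1$. Hence the retained candidates form a transversal $S^*$. The retained columns of $J$ have price zero, so by (1) they lie in $J_{S^*}$. Thus

$$z\ge Z_0-\kappa\psi(J_{S^*}). \tag{6}$$

Let $Z=Z_0-\kappa N\pi(Y-\frac34)$. If the formula is unsatisfiable, (4) and (6) give $z\ge Z$. If it is satisfiable, (4) and (5) give $z_1\le Z+n_1-\kappa N\pi/2<Z$. □

### 2.5 Proofs of the lower bounds

Each reduction samples $d$, constructs the leader's costs, and calls the assumed algorithm. It answers correctly with probability at least $0.81-o(1)$.

*Proof of Theorem 1(iii)* Apply Proposition 4 to the whole matrix, with $\sigma=\varepsilon/2$ and $w=\lceil(K+1)n^{\varepsilon-1}\rceil$. Then $n^{\varepsilon-1}\le q\le2n^{\varepsilon-1}$, so (3) holds. The optimal cost determines $\mathrm{vc}(G)$, and $n$ can be taken polynomial in the size of $G$. Computing $\mathrm{vc}(G)$ is *NP*-hard (Garey and Johnson 1979). □

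*Proof of Theorem 2(ii)* Apply Proposition 3 with $\varepsilon=1/2$ and $\Lambda=1$, and then Proposition 5. This decides formulas with up to $\eta^2K\ln^2n$ variables.

For a formula with $\nu$ variables, take the least $n$ for which this bound is at least $\nu$. The growth condition on $K$ gives $\eta^2K\ln^2n\le4\nu$ for large $\nu$. The total running time is then $\exp(4\gamma\nu/\eta^2+O(\sqrt\nu))$. This contradicts rETH if $\gamma<\gamma_0\eta^2/4$. □

*Proof of Theorem 1(ii)* Suppose first that $n^\varepsilon\le K\le n^{1-\varepsilon}$. Put $\delta=\varepsilon/10$ and $\sigma=\delta/2$, and take $\Lambda$ from Proposition 4. If $C_1\ge2\Lambda/\delta$, then Proposition 3 applies. On the resulting submatrix, the choice $w=1$ gives

$$qn_1\ge\tfrac12n^{\varepsilon-3\delta},\qquad q\le n^{-\varepsilon},\qquad \frac R{qn_2}\ge\frac{n^\delta}{\ln n}.$$

So (3) holds, and the optimal cost of the extended instance determines $\mathrm{vc}(G)$. This proves the second assertion.

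For the first assertion, take a formula with $\nu$ variables and put $n=\lceil e^{\sqrt\nu/\eta}\rceil$. If $K(n)\le n^\eta$, decide it by Propositions 3 and 5, which requires $C_1\ge40$. Otherwise, convert it to a vertex cover instance of size polynomial in $\nu$. Then use the reduction just given, with $\min\{\varepsilon,\eta\}$ in place of $\varepsilon$ and $C_1$ enlarged accordingly. In both cases a polynomial-time algorithm for $\mathcal L(K,R)$ decides the formula in time $e^{O(\sqrt\nu)}$, contrary to rETH. □

## 3 Exact solution by enumeration of prices

The results of this section and the next are deterministic, apart from the proof of Theorem 2(i). Call $(i,j)$ a *top edge* if $d_{ij}=K$. For an integer $t\ge1$, consider the following property.

**P1.** Every $t\times t$ submatrix of $d$ contains a top edge.

Under **P1**, only a few vertices can have unusually low prices, whatever the leader deletes.

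**Proposition 6** *Assume* **P1***, and let $u,v$ be prices of a solution $(S,T,M)$. There is $\tau\in\{0,\dots,K\}$ such that both sets*

$$A=\{i\in S:u_i<\tau\},\qquad B=\{j\in T:v_j<K-\tau\}$$

*have fewer than $t$ elements.*

*Proof* Take the largest $\tau\in\{0,\dots,K\}$ with $|A|<t$. It exists because $A=\emptyset$ for $\tau=0$. If $\tau=K$, then $B=\emptyset$. Otherwise at least $t$ rows have price at most $\tau$. By (1), none of them has a top edge to $B$. So **P1** gives $|B|<t$. □

Consequently, one small family of price vectors serves all $4^n$ subproblems of the follower.

**Proposition 7** *Under* **P1***,* **LAIP** *reduces to at most $(K+1)(n(K+1)+1)^{2t}$ weighted bipartite matching problems.*

*Proof* Enumerate $\tau\in\{0,\dots,K\}$, sets $A\subseteq V$ and $B\subseteq U$ of size less than $t$, and prices $\hat u,\hat v$ in $\{0,\dots,K\}$ on these sets. Keep the choices that satisfy (1) on $A\times B$. Extend each of them to $i\notin A$ and $j\notin B$ by

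$$\hat u_i=\max\Big\{\tau,\ \max_{j\in B}(d_{ij}-\hat v_j)\Big\},\qquad \hat v_j=\max\Big\{K-\tau,\ \max_{i\in A}(d_{ij}-\hat u_i)\Big\}.$$

The extended vector satisfies (1) on all of $V\times U$.

For each such vector, consider the matchings $M$ that use only edges with $\hat u_i+\hat v_j=d_{ij}$. Among them, minimize $c(M)$ plus the deletion costs of the unmatched vertices of positive price. This is a weighted matching problem. By Proposition 1, deleting exactly those vertices gives a solution of the same cost. Return the best solution found.

To prove optimality, let $(S,T,M)$ be an optimal solution with prices $u,v$. Consider the choice of $\tau,A,B$ given by Proposition 6, with $\hat u=u$ on $A$ and $\hat v=v$ on $B$. Then $\hat u\le u$ on $S$ and $\hat v\le v$ on $T$. Since $u,v$ have minimum sum, equality holds throughout. So $M$ is feasible for this matching problem, and every unmatched vertex of positive price lies outside $S\cup T$. The value found is therefore at most the cost of $(S,T,M)$. □

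*Proof of Theorem 2(i)* By Proposition 2, whp **P1** holds with

$$t=\lceil3(K+1)\ln n\rceil. \tag{7}$$

If $K\le n$, apply Proposition 7. If $K>n$, enumerate all $4^n$ pairs $(S,T)$ and evaluate each as in Sect. 4.1. □

## 4 Greedy algorithm

### 4.1 Basic scheme

Let $\phi(S,T)$ be the least cost of a solution with retained sets $S$ and $T$. It can be computed exactly from one maximum-weight matching in $S\times T$, with weights $\Omega d_{ij}-c_{ij}$ for any $\Omega>\sum_{i,j}c_{ij}$.

The heuristic of Stozhkov et al. (2016) deletes one vertex at a time and chooses the side at each step by an averaging rule. We keep their deletion step but run it separately on each side.

> **Algorithm 1** Two-pass greedy
>
> 1. Set $S\leftarrow V$. While some $i\in S$ satisfies $\phi(S\setminus\{i\},U)<\phi(S,U)$, remove from $S$ a row that minimizes $\phi(S\setminus\{i\},U)$.
> 2. Set $T\leftarrow U$. While some $j\in T$ satisfies $\phi(V,T\setminus\{j\})<\phi(V,T)$, remove from $T$ a column that minimizes $\phi(V,T\setminus\{j\})$.
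> 3. Return the cheaper of $(S,U)$ and $(V,T)$, together with its matching.

The algorithm evaluates $\phi$ at most $O(n^2)$ times and always returns a solution.

### 4.2 A sufficient condition for optimality

Let $\Gamma(X)$ be the set of vertices joined to $X$ by a top edge. Let $\Delta>0$ be an upper bound on all deletion costs.

**P2.** For all $A\subseteq V$ and $B\subseteq U$ of size less than $t$, we have $b(\Gamma(A))\ge3\Delta|A|$ and $a(\Gamma(B))\ge3\Delta|B|$.

**Proposition 8** *Under* **P1** *and* **P2***, some optimal solution deletes vertices on at most one side.*

*Proof* Take an optimal solution $(S,T,M)$ with prices $u,v$, and take $\tau,A,B$ from Proposition 6.

Suppose that $j\in T$ has a top edge to some $i\in A$. Then $v_j\ge K-u_i>K-\tau\ge0$, so $j$ is matched. Its mate has price at most $K-v_j<\tau$ and therefore lies in $A$. Hence $|\Gamma(A)\cap T|\le|A|$. In the same way $|\Gamma(B)\cap S|\le|B|$. By **P2**,

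$$b(U\setminus T)\ge2\Delta|A|,\qquad a(V\setminus S)\ge2\Delta|B|. \tag{8}$$

Let $M_0$ be the set of top edges of $M$. Every edge $(i,j)\in M\setminus M_0$ satisfies $u_i+v_j<K$, and so has an end in $A\cup B$.

Suppose first that $\tau>0$ and $|A|\ge|B|$. The unmatched rows of $S$ have price zero and lie in $A$. So every row of $S$ missed by $M_0$ lies in $A$ or is matched by $M$ into $B$. There are at most $2|A|$ such rows. Delete them and restore all columns.

The matching $M_0$ covers every remaining row by a top edge, so it has maximum profit. The new deletions cost at most $2\Delta|A|$. By (8), restoring the columns saves at least as much. Since also $c(M_0)\le c(M)$, the new solution is optimal.

Otherwise $\tau=0$ or $|B|>|A|$. In either case $\tau<K$ and $|B|\ge|A|$, and the same argument applies with the sides exchanged. □

**Proposition 9** *Under* **P1** *and* **P2***, Algorithm 1 returns an optimal solution for every $c\ge0$.*

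*Proof* We first show that the top edges contain a perfect matching. By **P2**, every set $X$ on one side with $|X|<t$ satisfies $|\Gamma(X)|\ge|X|$. So a set $A\subseteq V$ with $|\Gamma(A)|<|A|$ must have $|A|\ge t$. By **P1**, the set $B=U\setminus\Gamma(A)$ then has fewer than $t$ elements. This gives $|\Gamma(B)|\ge|B|>n-|A|$, although $\Gamma(B)$ avoids $A$. Hence Hall's condition holds.

It follows that the matchings of maximum profit in $S\times U$ are exactly the matchings of top edges that cover $S$. Put $f(S)=\phi(S,U)$. We claim that whenever $|S'|<|S|$, some $i\in S\setminus S'$ satisfies

$$f(S\setminus\{i\})+f(S'\cup\{i\})\le f(S)+f(S'). \tag{9}$$

Let $M$ and $M'$ attain $f(S)$ and $f(S')$. Their symmetric difference has a path component with one more edge from $M$ than from $M'$. One end of this path is a row $i\in S\setminus S'$. Exchanging edges along the path gives matchings of top edges with row sets $S\setminus\{i\}$ and $S'\cup\{i\}$. The total edge cost and the total deletion cost are unchanged. This proves (9).

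Let $f_s=\min\{f(S):|S|=s\}$. Apply (9) to minimizers of sizes $s$ and $s-1$. It shows that every minimizer of size $s$ contains a minimizer of size $s-1$. By induction, Step 1 visits only minimizers.

Now apply (9) to minimizers of sizes $s+1$ and $s-1$. It gives $2f_s\le f_{s+1}+f_{s-1}$, so the sequence $f_s$ is convex. Step 1 therefore stops at a global minimum of $f$. By symmetry, Step 2 minimizes $\phi(V,\cdot)$. Proposition 8 completes the proof. □

If $d\equiv K$, both properties hold with $t=1$. So Proposition 9 covers the unit-cost case of Stozhkov et al. (2016), and allows arbitrary edge costs for the leader.

## 5 Random instances

It remains to verify **P2**. Let $t$ be given by (7).

**Proposition 10** *Let $\beta\in[0,1]^U$ be independent of $d$, with $\beta(U)\ge n/4$. Let $g\ge1$ satisfy $n\ge10^4g(K+1)\ln n$. Then whp $\beta(\Gamma(A))\ge g|A|$ for all $A\subseteq V$ with $|A|<t$.*

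*Proof* Put $p=1/(K+1)$ and fix a set $A$ of size $s$, where $1\le s<t$. Then $s<3\ln n/p\le n/(1000g)$. The variable $\beta(\Gamma(A))$ is a sum of independent terms in $[0,1]$, with mean $\mu\ge\frac n8\min\{ps,1\}$.

If $ps\le1$, then $\mu\ge1250\,gs\ln n$. By (2), the set $A$ fails with probability at most $n^{-150s}$. There are at most $n^s$ sets of size $s$.

If $ps>1$, then $\mu\ge n/8\ge2gs$, and $A$ fails with probability at most $e^{-n/64}$. The number of sets of size at most $n/1000$ is at most $(1000e)^{n/1000}\le e^{n/100}$.

The union bound completes the proof. □

*Proof of Theorems 1(i) and 3* Take $C_0=6\cdot10^4$. Property **P1** holds whp by Proposition 2.

For Theorem 1(i), apply Proposition 10 on both sides with $\beta\equiv1$ and $g=3R$. Every deletion cost is at least 1. Hence **P2** holds with $\Delta=R$ for all admissible $a$ and $b$ at once.

For Theorem 3, the bounds (2) show that whp $a(V)$ and $b(U)$ are at least $Kn/4$. Apply Proposition 10 with $g=3$ and $\beta=b/K$, and on the other side with $\beta=a/K$. This gives **P2** with $\Delta=K$.

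In both cases Proposition 9 applies. □

Theorem 3 covers the instance generator of Stozhkov et al. (2016) for $K\le n/(C_0\ln n)$, if their data are read as integers. With real-valued data, their three test classes would differ only by scaling. The theorem agrees with their observation that a small range makes instances easier. However, it is asymptotic, and says nothing numerically about their sizes $n\le30$.

## 6 Concluding remarks

For optimistic **LAIP** with uniformly random profits and $2\le K\le n^{1-\varepsilon}$, tractability is governed by the product of the profit range $K$ and the spread $R$ of the deletion costs. Greedy deletion is exact whp up to $KR$ of order $n/\ln n$. Under rETH, every polynomial-time algorithm fails a constant factor later.

Three questions remain open.

1. Our lower bounds use leader's costs that depend on the profits. They do not show that fully random instances are hard for large $K$.
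2. For $K$ of order $n/\ln n$ or larger, our hardness result needs $R$ to be a positive power of $n$. We do not know the complexity when $R$ is bounded.
3. Both algorithms rely on optimistic tie-breaking, and we make no claim about the pessimistic case.
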